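\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathscr G}
\newcommand{\w}{\mathbf w}
\newcommand{\rate}{\mathsf r}
\newcommand{\dd}{\,\mathrm d}

\title{Operator Learning in Variation Spaces:\\ The Optimal Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Shi proved that least squares over encoder--decoder networks learns the unit ball of the ReLU variation space of operators from $K$ noisy samples with squared error $K^{-1/2}$, up to logarithms and encoding errors. We determine how much of this rate is available in polynomial time when the input distribution is Gaussian. Let $\tau$ be the noise level. Under the tensor PCA hypothesis, no polynomial-time learner improves on $\max\{(\tau^2/K)^{1/3},K^{-1/2}\}$ by a power of $K$, even if it chooses its inputs adaptively and uses an arbitrary architecture. Unconditionally, when the covariance eigenvalues are $O(j^{-2})$, an explicit encoder--decoder estimator with chosen inputs attains this rate up to logarithms, with constants independent of the encoding dimensions. At a fixed noise level the optimal polynomial-time exponent is therefore $1/3$, whereas least squares attains $1/2$. The lower bound rests on tensors of small nuclear norm that cannot be efficiently distinguished from tensors with a full Gaussian component.
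\end{abstract}

\section{Introduction}

In operator learning one estimates a map between function spaces from finitely many input--output pairs. The pairs usually come from a simulator or an experiment, so the inputs can often be chosen. For Lipschitz or finitely differentiable operators, no choice of inputs gives an algebraic rate \cite{KLM}, and further structure is needed.

Yang and Shi \cite{YS} supply such structure through a variation space of operators between Hilbert spaces. On its unit ball, path-norm-constrained least squares has squared error of order $K^{-1/2}$, apart from logarithms and encoding errors. They point out that their notion of efficiency concerns rates and carries no claim about computation. The difficulty of the underlying optimization problem was already discussed by Bach \cite{Bach}.

For independent samples, cryptographic obstructions to learning shallow networks are known \cite{SZB,LZZ}. They do not apply when inputs can be chosen, and several positive results exist in that case \cite{CKM,DKKTZ,Liu}. One might therefore hope to improve the theorem of \cite{YS} to a polynomial-time guarantee by designing the inputs. We show that this recovers an algebraic rate, but with a smaller exponent, and we identify the exponent. For noise level $\tau$, put
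\[
\rate(K,\tau):=\max\bigl\{(\tau^2/K)^{1/3},\,K^{-1/2}\bigr\}.
\]
Our results are the following.

\medskip
\noindent\textbf{(1) A lower bound for all polynomial-time learners:}
Assume that tensor PCA is hard below its conjectured threshold. Then, for every $\delta>0$ and for noise that is at least inverse polynomial in $K$,
\[
\text{worst-case squared prediction error}\;\ge\;K^{-\delta}\,\rate(K,\tau).
\]
The learner may query adaptively anywhere in the input space and return any predictor.

\noindent\textbf{(2) A matching estimator:}
Without any complexity hypothesis, an explicit polynomial-time estimator satisfies
\[
\text{squared prediction error}\;\lesssim\;\text{squared output-encoding term}+\rate(K,\tau)\log^7K .
\]

The form of $\rate$ can be read from a parameter count. Squared error $1/M$ requires resolving about $M$ neurons. The two theorems say, in effect, that an efficient learner must treat them as $M^2$ free parameters, and that $M^2$ suffice. This needs $K\gtrsim M^2$ and $\tau^2M^2/K\lesssim1/M$, that is, $1/M\gtrsim\rate(K,\tau)$.

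Section~\ref{sec:setting} describes the setting. Sections~\ref{sec:lower} and~\ref{sec:upper} state the two theorems and compare them with earlier work, and Sections~\ref{sec:proof-lower} and~\ref{sec:proof-upper} prove them. Standard probabilistic facts and three deferred proofs are in the appendices.

\section{Variation Space and the Learning Model}\label{sec:setting}

Let $\U$ and $\V$ be separable real Hilbert spaces with orthonormal bases $\{\phi_j\}$ and $\{\psi_j\}$. We write $|\cdot|$ for Euclidean norms of vectors and tensors. As in \cite{YS}, $E_n^{\V}$ extracts the first $n$ output coordinates, $D_n^{\V}$ is its adjoint, and $P_n^{\V}=D_n^{\V}E_n^{\V}$. The input distribution $\rho$ is known, and is the law of
\[
u=\sum_{j\ge1}\sqrt{\lambda_j}\,x_j\phi_j,\qquad x_j\ \text{independent }\mathcal N(0,1),\qquad \lambda_j>0,\quad\sum_j\lambda_j<\infty .
\]
For any $u\in\U$ we write $x_j=\langle u,\phi_j\rangle/\sqrt{\lambda_j}$.

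\subsection{The Variation Space}

The ReLU variation space $\mathbb V(\U;\V)$ of \cite{YS} consists of the maps
\begin{equation}\label{eq:rep}
\G(u)=\int(b+\langle u,h\rangle)_+\,v(b,h)\dd\mu(b,h),
\end{equation}
where $\mu$ is a finite positive measure on $\{b^2+\|h\|_{\U}^2\le1\}$ and $v$ is measurable with $\|v\|_{\V}=1$. The norm $\|\G\|_{\mathbb V}$ is the least possible mass of $\mu$, which is attained \cite[Proposition 2.2]{YS}. We denote the unit ball by $\mathbb B$, and identify a scalar function $f$ with $f\psi_1$.

\subsection{Polynomial-Time Learners}

A \emph{learner} is given $K$ and $\tau\le1$. It selects $u_1,\dots,u_K\in\U$ one at a time, using earlier responses and internal randomness, and observes
\[
v_i=\G^\dagger(u_i)+\varepsilon_i .
\]
Given the past and $u_i$, the noise has mean zero and second moment at most $\tau^2$. The learner then receives an independent $u_0\sim\rho$ and returns $\widehat\G(u_0)$. It reads and writes vectors through their coordinates. It runs in \emph{polynomial time} if all of this takes $K^{O(1)}$ operations.

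We count arithmetic operations, elementary functions and random draws at unit cost. Algorithms may use polynomially many precomputed numbers, called advice. For Turing machines the reduction below is run with polynomially many bits, which is harmless because every simulated response carries Gaussian noise of inverse polynomial variance.

Let $Z$ be a tensor in $(\R^d)^{\otimes k}$ with independent $\mathcal N(0,1)$ entries. A \emph{spike} is a unit tensor $\w=w^1\otimes\dots\otimes w^k$, where the $w^l$ are uniform on $\{\pm d^{-1/2}\}^d$ and independent of each other and of $Z$.

\begin{hypothesis}[Tensor PCA]\label{hyp}
Let $k\ge3$ and $0\le\beta_d\le d^{k/4-1}$. No randomized polynomial-time algorithm with advice distinguishes $Z$ from $Z+\beta_d\w$ with both error probabilities tending to zero along an infinite sequence of $d$.
\end{hypothesis}

The model goes back to \cite{RM}. The best known algorithms need strength about $d^{k/4}$ \cite{HSS}, and the usual conjecture asserts hardness up to $d^{k/4-\epsilon}$ for every $\epsilon>0$. See \cite{KWB} for low-degree evidence and \cite{BB,BH} for reductions from other problems. Hypothesis~\ref{hyp} follows from the nonuniform form of that conjecture for symmetric Rademacher spikes, by passing to an off-diagonal block in dimension $kd$.

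\section{A Computational Lower Bound in Variation Space}\label{sec:lower}

\begin{theorem}[Lower bound for adaptive learners]\label{thm:lower}
Assume Hypothesis~\ref{hyp}, and suppose that $\lambda_j\ge c_0j^{-\kappa}$ for some $c_0,\kappa>0$. Let the noise be $\varepsilon_i=\tau\zeta_i\psi_1$ with independent standard Gaussian $\zeta_i$. Fix $\gamma\ge0$, $\delta>0$ and a polynomial-time learner. Then, for all large $K$ and all $\tau\in[K^{-\gamma},1]$, there is $\G^\dagger\in\mathbb B$ such that
\[
\E\|\widehat\G-\G^\dagger\|_{L^2_\rho(\V)}^2\ \ge\ K^{-\delta}\,\rate(K,\tau).
\]
The target takes values in $\R\psi_1$ and depends only on the first $K^\delta$ input coordinates.
\end{theorem}

The last statement shows that the obstruction does not come from large encoding dimensions. Some hypothesis is unavoidable at fixed $\tau$: if $\mathrm P=\mathrm{NP}$, the least-squares problem of \cite{YS} can be solved to any inverse polynomial accuracy in polynomial time.

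\medskip
\noindent\textbf{Comparison with the least-squares bound.}
Fix $\tau$ and suppose that the encoding errors decay algebraically. Then \cite[Theorem 4.1]{YS} gives error $K^{-1/2}\log^{3/2}K$ with a network of polynomial size. By Theorem~\ref{thm:lower}, no change of optimizer, architecture or sampling scheme gives even $K^{-1/3-\delta}$ in polynomial time. Polynomial time permits the exponent $1/2$ only when $\tau\le K^{-1/4+o(1)}$, and no polynomially small noise level permits a larger one.

\medskip
\noindent\textbf{Comparison with earlier hardness results.}
The lower bounds of \cite{SZB,LZZ} for networks, and of \cite{BM} for tensor completion, concern randomly placed observations. Wein \cite{Wein} showed that low-degree polynomials cannot decompose random tensors of rank much larger than $d^{k/2}$. The same threshold drives our bound, but we need it for prediction and for all polynomial-time algorithms. We use a self-amplification idea of Nagda and Raghavendra \cite{NR}, who proved that the planted clique hypothesis makes low-degree tests optimal and used this to build harder planted distributions. Proposition~\ref{prop:low} is a Gaussian version of their argument. The additional steps are an interpolation that trades Gaussian noise for rank-one tensors, and a transfer to the variation space that withstands adaptive queries.

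\section{A Matching Encoder--Decoder Estimator}\label{sec:upper}

We first encode the input by binary digits. Let $L=\lceil\log_2K\rceil$, let $m$ be the largest integer with
\begin{equation}\label{eq:m}
50L^6m^4(1+\tau^2m^2)\le K,
\end{equation}
and put $J=mL$. Divide $\R$ into $2^L$ intervals of equal Gaussian measure, and label them from left to right by $\{\pm1\}^L$ in lexicographic order. Concatenating the labels of $x_1,\dots,x_m$ gives $z(u)\in\{\pm1\}^J$, which is uniform under $\rho$. Let $x_j^\circ$ be the Gaussian mean of the interval containing $x_j$, and set
\[
u^\circ(z)=\sum_{j\le m}\sqrt{\lambda_j}\,x_j^\circ\phi_j,\qquad F(z)=E_n^{\V}\G^\dagger(u^\circ(z)).
\]
Let $H_t=L^2(\{\pm1\}^t;\R^n)$ with the uniform probability measure, so that $H_0\subset\dots\subset H_J$. For $y\in\{\pm1\}^{J-t}$, define $c_{t,y}\in H_{t-1}$ by
\[
c_{t,y}(p)=\tfrac12\bigl[F(p,1,y)-F(p,-1,y)\bigr].
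\]
A noisy value of $F$ costs one query, and a noisy value of $c_{t,y}$ costs two.

\medskip
\noindent\textbf{The projection routine.}
Let $U\subset H_t$ have an orthonormal basis $\mathcal E$ consisting of the $n$ constant coordinate vectors and further functions $e_1,\dots,e_r$. Define the probability density
\[
\pi(p)=\frac{1+\sum_{l\le r}|e_l(p)|^2}{1+r}.
\]
The routine $\mathrm{Project}(U,c,B)$ starts from $g=0$ and repeats the following step $L$ times. It draws $p_1,\dots,p_B$ from $\pi$, obtains noisy values $Y_i$ of $c(p_i)$, and updates
\begin{equation}\label{eq:update}
g\ \leftarrow\ g+\frac1B\sum_{i=1}^B\frac1{\pi(p_i)}\sum_{e\in\mathcal E}\langle Y_i-g(p_i),e(p_i)\rangle\,e .
\end{equation}

\noindent\textbf{The estimator.}
With $j=\lceil t/L\rceil$ the coordinate to which digit $t$ belongs, set
\[
R=5Lm^2,\qquad Q=1+\lfloor\tau^2m^2\rfloor,\qquad N_t=\lceil m^2/j^2\rceil,\qquad B_t=2jL^2RQ .
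\]
Start from $U_0=H_0$. For $t=1,\dots,J$, draw $y_1,\dots,y_{N_t}$ uniformly and independently from $\{\pm1\}^{J-t}$, and let
\[
\widehat c_s=\mathrm{Project}(U_{t-1},c_{t,y_s},B_t),\qquad
V_t=\operatorname{span}\{\widehat c_1,\dots,\widehat c_{N_t}\},\qquad
U_t=U_{t-1}\oplus z_tV_t .
\]
Finally, let $\widehat F=\mathrm{Project}(U_J,F,B_1)$ and $\widehat\G(u)=D_n^{\V}\widehat F(z(u))$.

\begin{theorem}[Generalization in polynomial time]\label{thm:upper}
Suppose that $\lambda_j\le C_0j^{-2}$. Let $K$ exceed an absolute constant, and let $n\ge1$ and $\tau\in[0,1]$. The estimator uses at most $K$ queries and $O(nK^2)$ operations, and for every $\G^\dagger\in\mathbb B$,
\[
\E\|\widehat\G-\G^\dagger\|_{L^2_\rho(\V)}^2
\le\underbrace{\|(I-P_n^{\V})\G^\dagger\|_{L^2_\rho(\V)}^2}_{\text{output-encoding term}}
+\underbrace{C\,\rate(K,\tau)\log^7K}_{\text{finite-sample term}},
\]
where $C$ depends only on $C_0$.
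\end{theorem}

Taking $n=\lceil K^{1/(4s)}\rceil$ and combining the two theorems gives the exponent.

\begin{corollary}[Optimal polynomial-time exponent]
Assume Hypothesis~\ref{hyp} and $c_0j^{-\kappa}\le\lambda_j\le C_0j^{-2}$. Let $s>0$, $\gamma\ge0$ and $\tau=K^{-\gamma}$. Consider the targets $\G^\dagger\in\mathbb B$ with $\|(I-P_n^{\V})\G^\dagger\|_{L^2_\rho(\V)}\le n^{-s}$ for all $n$. The supremum of the $\alpha$ for which a polynomial-time learner has worst-case squared error $O(K^{-\alpha})$ on this class equals
\[
\min\Bigl\{\frac{1+2\gamma}3,\ \frac12\Bigr\}.
\]
\end{corollary}

\noindent\textbf{Comparison with query algorithms.}
Chen, Klivans and Meka \cite{CKM} learn finite ReLU networks from exact values. Liu \cite{Liu} treats finite sums of ridge functions with separated directions and polynomially small oracle error. The agnostic learners of \cite{DKKTZ} take time exponential in a power of the inverse accuracy. These results do not give an algebraic rate on $\mathbb B$.

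Our $\widehat F$ is a tensor train. Building nested subspaces from random sections of the target follows Nouy \cite{Nouy} and Haberstich, Nouy and Perrin \cite{HNP}, and the digit-by-digit search recalls \cite{KM}. The quasi-optimality bound in \cite{HNP} assumes that the empirical subspaces are nearly optimal, and its constant is exponential in the depth of the tree. Here Lemma~\ref{lem:loo} controls the empirical subspaces, and the errors of the $J$ stages accumulate additively up to a constant factor. The iteration \eqref{eq:update} is of the type introduced in \cite{WW}.

\medskip
\noindent\textbf{Remarks on the scope.}
The estimator is not a two-layer network. We do not know the optimal exponent when the eigenvalues decay more slowly than $j^{-2}$, and Theorem~\ref{thm:lower} does not cover exactly noiseless responses.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof-lower}

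Write $D=d^k$. Constants may depend on $k,\gamma,c_0,\kappa$, and $d$ is large. A family of functions $g:(\R^d)^{\otimes k}\to[0,1]$ is \emph{efficient} if one polynomial-time algorithm, given advice depending on $g$, outputs on input $W$ a bit with mean $g(W)$. We denote by $g^{\le p}$ the Hermite expansion of $g$ up to degree $p$, and put $g^{>p}=g-g^{\le p}$. Norms $\|\cdot\|_2$ are taken under the law of $Z$.

We first show that the response of an efficient function to a weak spike is very close to a polynomial in the strength of the spike.

\begin{proposition}\label{prop:low}
Assume Hypothesis~\ref{hyp}. Fix $k\ge3$, $p\ge1$ and an efficient family. For all large $d$, all $g$ in the family and all $0\le t\le d^{k/4-2}$,
\[
\bigl|\E g(Z+t\w)-\E g^{\le p}(Z+t\w)\bigr|\le d^{-p}.
\]
\end{proposition}

\begin{proof}
Sign changes of coordinates in each factor $\R^d$ act orthogonally on tensors and transitively on spikes. Averaging $g$ over them preserves efficiency and both expectations. We may therefore assume that $\E_Zg^{>p}(Z+t\w)$ has the same value $\Delta$ for every $\w$. Suppose that $|\Delta|>d^{-p}$ for infinitely many $d$, with suitable $g$ and $t$.

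Let $\mathsf Tg(W)=\E g(W/d+\sqrt{1-d^{-2}}\,Z)$. This operator multiplies the Hermite component of degree $i$ by $d^{-i}$. The statistic $\Theta=\mathsf Tg^{>p}$ therefore satisfies $\|\Theta\|_2\le d^{-p-1}$.

Now fix $\w$ and put $\tilde g=g(\cdot+t\w)$. Then
\[
\Theta(Z+dt\,\w)=\bigl[\mathsf T\tilde g^{\le p}(Z)-\mathsf Tg^{\le p}(Z+dt\,\w)\bigr]+\mathsf T\tilde g^{>p}(Z).
\]
The left side has mean $\Delta$. The last term has mean zero and norm at most $d^{-p-1}$. Thus the bracket is a polynomial of degree at most $p$ with norm at least $|\Delta|>d^{-p}$. By Lemma~\ref{lem:cw}, its modulus exceeds $2d^{-p-1/2}$ with probability $1-o(1)$, uniformly in $\w$.

We can estimate $\Theta(W)$ with root mean square error $d^{-p-1}$ in polynomial time. Indeed, $\mathsf Tg(W)$ is estimated by $d^{2p+2}$ runs of the algorithm, and the at most $(D+1)^p$ coefficients of $\mathsf Tg^{\le p}$ are advice. Comparing the modulus of the estimate with $d^{-p-1/2}$ distinguishes $Z$ from $Z+dt\,\w$ with vanishing errors. The strength $d\cdot t$ is at most $d^{k/4-1}$, so this contradicts Hypothesis~\ref{hyp}.
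\end{proof}

From now on $k\ge12$, and we set $\beta=d^{k/4-3}$ and $\varsigma=D^{-2-2\gamma}$. The next proposition replaces almost all of a Gaussian tensor by spikes of small total weight.

\begin{proposition}\label{prop:pseudo}
Assume Hypothesis~\ref{hyp}. There are random tensors $S$ and $S'$, independent of $Z$, with the following properties.
\begin{enumerate}
\item $S=\sum_it_i\w_i$, where $(t_i)$ is a Poisson process on $(0,\beta]$ and the $\w_i$ are independent spikes. The intensity $\nu$ has mass at most $CD\log D$, and $\int t\dd\nu\le CD/\beta$. The tensor $S'$ has the same form.
\item For every efficient family, all large $d$ and all $g$ in the family,
\[
|\E g(\varsigma Z+S)-\E g(Z+S')|\le D^{-2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q=2k$. Solving a Vandermonde system gives real $a_1,\dots,a_q$, depending only on $k$, such that
\begin{equation}\label{eq:vdm}
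\sum_{j=1}^qa_j(j/q)^{2i}=\mathbf 1_{\{i=1\}},\qquad 1\le i\le q .
\end{equation}
For $s\in[\varsigma^2,1]$, put $H(s,Y)=\E g(Y+\sqrt sZ)$ and $t_j(s)=\sqrt s\,j\beta/q$.

Apply Proposition~\ref{prop:low} with $p=2q$ to the efficient family $g(Y+\sqrt s\,\cdot)$. By Lemma~\ref{lem:hermite}, the function $t\mapsto\E_\w H(s,Y+\sqrt s\,t\w)$ is within $D^{-4}$ of its Taylor polynomial of degree $2q$ on $[0,\beta]$. This function is even. Since $\E[\w\w^\top]=I/D$ and $H$ solves the heat equation, its coefficient of $t^2$ is $s\,\partial_sH(s,Y)/D$. Hence \eqref{eq:vdm} gives
\begin{equation}\label{eq:gen}
\partial_sH(s,Y)=\frac{D}{\beta^2s}\sum_{j=1}^qa_j\,\E_\w\bigl[H(s,Y+t_j(s)\w)-H(s,Y)\bigr]+O\Bigl(\frac1{sD^3}\Bigr).
\end{equation}

Write $a_j=a_j^+-a_j^-$ for the positive and negative parts. Let $\mathcal P^+$ and $\mathcal P^-$ be independent Poisson processes of triples $(s',j,\w)$. In $\mathcal P^\pm$, points with index $j$ occur at rate $a_j^\pm D/(\beta^2s')$ on $s'\in[\varsigma^2,1]$, and each carries an independent spike. Define
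\[
Y_s=\sum_{\mathcal P^+,\ s'>s}t_j(s')\w+\sum_{\mathcal P^-,\ s'\le s}t_j(s')\w .
\]
As $s$ increases, points of $\mathcal P^+$ leave the sum and points of $\mathcal P^-$ enter it. Consequently,
\[
\frac{\mathrm d}{\mathrm ds}\E H(s,Y_s)=\E\,\partial_sH(s,Y_s)-\frac D{\beta^2s}\sum_j(a_j^+-a_j^-)\,\E\bigl[H(s,Y_s+t_j(s)\w)-H(s,Y_s)\bigr],
\]
with $\w$ independent of $Y_s$. By \eqref{eq:gen} this is $O(1/(sD^3))$. Its integral over $[\varsigma^2,1]$ is $O(D^{-3}\log D)$, which proves the second claim with $S=Y_{\varsigma^2}$ and $S'=Y_1$. The first follows from $\beta\ge1$, $\int_{\varsigma^2}^1s^{-1}\dd s\le C\log D$ and $\int_0^1s^{-1/2}\dd s=2$.
\end{proof}

We next pass from tensors to functions. Split the first $kd$ standardized coordinates of $u$ into blocks, $x=(x^1,\dots,x^k)$ with $x^l\in\R^d$, and define
\[
\Psi(u)=D^{-1/2}e^{-|x|^2/(2d)}\,x^1\otimes\dots\otimes x^k .
\]
Then $|\Psi(u)|^2=\prod_l(|x^l|^2/d)e^{-|x^l|^2/d}\le1$ for every $u$. Under $\rho$, symmetry and the law of large numbers give
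\begin{equation}\label{eq:psi}
\E[\Psi\Psi^\top]\preceq I/D,\qquad |\Psi|^2\to e^{-k}\ \text{in probability}.
\end{equation}
The function $\langle\w,\Psi\rangle$ is typically of size $D^{-1/2}$, but is much larger when $x$ points along the spike, so we truncate it. Fix an odd $\chi\in C_c^\infty(\R)$ with $\chi(t)=t$ on $[-1,1]$ and $|\chi(t)|\le|t|$. Put $\ell=\log d$ and
\[
\varphi_\w(u)=D^{-1/2}e^{-|x|^2/(2d)}\prod_{l=1}^k\ell^2\chi\bigl(\langle w^l,x^l\rangle/\ell^2\bigr).
\]

\begin{proposition}\label{prop:embed}
For all large $d$ and every spike, $\|\varphi_\w\|_{\mathbb V}\le D^{-1/2}d^{8+\kappa/2}$.
\end{proposition}

The proof is in Appendix~\ref{app:embed}. What matters is that the exponent $8+\kappa/2$ does not depend on $k$.

Call $u$ \emph{aligned with $w^l$} if $|\langle w^l,x^l\rangle|>\ell|x^l|/\sqrt d$, and \emph{aligned with $\w$} if this holds for some $l$. If $u$ is not aligned with $\w$, then
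\begin{equation}\label{eq:trunc}
|\varphi_\w(u)-\langle\w,\Psi(u)\rangle|\le2\ell^ke^{-\ell^2/2}.
\end{equation}
Indeed, the two terms are equal when $|x|\le\ell\sqrt d$. Otherwise both have modulus at most $|\Psi(u)|\le\ell^ke^{-\ell^2/2}$. This bound is smaller than every negative power of $d$.

We now fix the parameters. Write $\rate=\rate(K,\tau)$, so that $K^{-1/2}\le\rate\le K^{-1/3}$, and let
\[
A=12+\kappa/2,\qquad d=\lceil\rate^{-2/(k-1)}\rceil,\qquad\eta=D^{-1/4}d^{-A}.
\]
Then $D\ge d\,\rate^{-2}$ and $\eta^2\le\rate$. Since either $K=\rate^{-2}$ or $K/\tau^2=\rate^{-3}$, we obtain
\begin{equation}\label{eq:par}
\min\{K,K\eta^2/\tau^2\}\le D/d,\qquad K\le D^{3/2},\qquad\tau\ge D^{-3\gamma/2}.
\end{equation}
For a tensor $X$, put $f_X=\eta\langle X,\Psi\rangle$. Let $\mathsf E(X)$ be the experiment in which the learner is run on the target $f_X$, and write $\widehat f=\langle\widehat\G,\psi_1\rangle$. Given $X$, this experiment can be simulated in time polynomial in $d$. Thus the functions
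\[
g_0(X)=\E\min\bigl\{1,\ \eta^{-2}|\widehat f(u_0)-f_X(u_0)|^2\bigr\},
\]
with the expectation taken in $\mathsf E(X)$, form an efficient family indexed by $K$ and $\tau$.

\begin{lemma}[A Gaussian component cannot be learned]\label{lem:gauss}
There is $c_k>0$ such that $\E g_0(Z+S')\ge c_k$ for all large $d$.
\end{lemma}

\begin{proof}
Condition on $S'$, on the learner's randomness and on the responses. Each query is a function of earlier responses, so adaptivity does not change the form of the likelihood. The posterior of $Z$ is therefore Gaussian with covariance
\[
\Sigma=\Bigl(I+\frac{\eta^2}{\tau^2}\sum_{i=1}^K\Psi(u_i)\Psi(u_i)^\top\Bigr)^{-1}.
\]
We have $0\preceq I-\Sigma\preceq I$, $\operatorname{rank}(I-\Sigma)\le K$ and $I-\Sigma\preceq\Sigma^{-1}-I$. Hence $\operatorname{tr}(I-\Sigma)\le D/d$ by \eqref{eq:par}. By \eqref{eq:psi}, $\Psi(u_0)^\top(I-\Sigma)\Psi(u_0)$ has mean at most $1/d$. The posterior variance $\Psi(u_0)^\top\Sigma\Psi(u_0)$ of $f_X(u_0)/\eta$ is thus at least $e^{-k}/4$ with probability $1-o(1)$. A Gaussian variable with at least this variance lies at distance at least $e^{-k/2}/2$ from any given point with probability at least $0.3$.
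\end{proof}

An adaptive learner might try to detect the truncation by searching for an aligned input. We show that this search fails.

\begin{lemma}[No aligned inputs]\label{lem:align}
In $\mathsf E(\varsigma Z+S)$, the probability that one of $u_0,\dots,u_K$ is aligned with one of the spikes of $S$ tends to zero.
\end{lemma}

\begin{proof}
Let $g_{w^l}(X)$ be the probability that some input in $\mathsf E(X)$ is aligned with $w^l$. By a union bound and Lemma~\ref{lem:mecke}, the probability in question is at most
\[
\sum_{l=1}^k\int\E\,g_{w^l}(\varsigma Z+S+t\w)\dd\nu(t),
\]
where $\w$ is a fresh spike. The mass of $\nu$ is $O(D\log D)$, so it suffices to bound the integrand by $O(D^{-2})$. We treat $l=1$, the other cases being identical.

The family $g_{w^1}(\cdot+t\w)$ is efficient, with $t$ and $\w$ as advice. By Proposition~\ref{prop:pseudo}, we may replace $\varsigma Z+S$ by $Z+S'$ at a cost of $D^{-2}$. Fix $w^1$ and decompose $Z=w^1\otimes Z_1+Z_2$ orthogonally. Then $Z_1$ is a standard Gaussian tensor of order $k-1$, independent of $Z_2$. Consider the efficient family
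\[
g(W)=\E_{Z_2,S'}\,g_{w^1}(w^1\otimes W+Z_2+S').
\]
Since $t\le\beta\le d^{(k-1)/4-2}$, Proposition~\ref{prop:low} applies in order $k-1$ with $p=2k$. Together with Lemma~\ref{lem:hermite}, it gives
\[
\E\bigl[g_{w^1}(Z+S'+t\w)\mid w^1\bigr]=\E g(Z_1+t\,w^2\otimes\dots\otimes w^k)\le D^{-2}+(1+\beta)^{2k}\|g\|_2 .
\]
The inputs in $\mathsf E(Z+S')$ are independent of $w^1$. Using $0\le g\le1$ and Hoeffding's inequality,
\[
\E_{w^1}\|g\|_2^2\le\E\,g_{w^1}(Z+S')\le2(K+1)e^{-\ell^2/2}.
\]
This is smaller than every negative power of $d$, and the claim follows.
\end{proof}

We can now finish the proof. Consider the random target
\[
f=\eta\sum_it_i\varphi_{\w_i}.
\]
By Propositions~\ref{prop:pseudo} and~\ref{prop:embed},
\[
\E\|f\|_{\mathbb V}\le\eta\cdot\frac{CD}\beta\cdot D^{-1/2}d^{8+\kappa/2}=\frac Cd,
\]
so $f\in\mathbb B$ with probability $1-o(1)$. Let $X=\varsigma Z+S$. At every input aligned with none of the $\w_i$, \eqref{eq:trunc} gives
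\[
|f-f_X|\le\eta\,\Omega,\qquad\Omega:=\varsigma|Z|+2\ell^ke^{-\ell^2/2}\sum_it_i,\qquad\E\Omega\le2D^{-3/2-2\gamma}.
\]

Run the learner on $f$ and on $f_X$ with the same internal randomness and the same $u_0$. Whenever the two histories agree and the next query is not aligned, the two responses can be coupled to agree except with probability $\eta\Omega/\tau$. By \eqref{eq:par}, $K\eta\,\E\Omega/\tau\le2\eta\to0$. With Lemma~\ref{lem:align}, it follows that with probability $1-o(1)$ the two runs make the same prediction and $|f(u_0)-f_X(u_0)|=o(\eta)$. Proposition~\ref{prop:pseudo} and Lemma~\ref{lem:gauss} now give, for the run on $f$,
\[
\E\min\bigl\{1,\eta^{-2}|\widehat f(u_0)-f(u_0)|^2\bigr\}\ge\E g_0(\varsigma Z+S)-o(1)\ge c_k-o(1).
\]
Hence some realization $f\in\mathbb B$ has risk at least $c_k\eta^2/2$. Finally,
\[
\eta^2=d^{-k/2-2A}\ge c\,\rate^{\,1+(4A+1)/(k-1)}\ge c\,\rate\,K^{-(4A+1)/(2k-2)},
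\]
and $f$ depends on $kd\le2kK^{1/(k-1)}$ coordinates. Choosing $k\ge12$ with $(4A+1)/(k-1)\le\delta$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof-upper}

Constants now depend only on $C_0$. Put $\theta_t=2R/B_t$. From $N_t\le2m^2/j^2$ and $\sum_{j\le m}1/j\le L$, we obtain
\begin{equation}\label{eq:budget}
1+\sum_tN_t\le R,\qquad\sum_t\theta_t\le\frac1Q,\qquad LB_1+\sum_t2N_tLB_t\le50L^6m^4Q\le K .
\end{equation}
The last inequality bounds the number of queries. The first shows that each $U_t$ has at most $R-1$ nonconstant basis functions. The following proposition is proved in Appendix~\ref{app:project}.

\begin{proposition}\label{prop:project}
Let $U$ be one of the spaces $U_t$, with orthogonal projection $P_U$, and let $B\ge2R$. Given the past, $\widehat c=\mathrm{Project}(U,c,B)$ has mean $P_Uc$, and
\[
\E\|\widehat c-P_Uc\|^2\le\frac{2R}B\bigl(\|c-P_Uc\|^2+\tau^2\bigr)+2^{-L}\|c\|^2 .
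\]
The whole estimator can be computed in $O(nK^2)$ operations.
\end{proposition}

We first bound the error of the binary encoding. Jensen's inequality gives $e^{(x_j^\circ)^2/4}\le2^L\E e^{x_j^2/4}$, so $|x_j^\circ|\le C\sqrt L$. Clipping $x_j$ at $\pm2\sqrt L$ changes it by $O(e^{-2L})$ in mean square, and the oscillations of the clipped variable over the $2^L$ intervals sum to $4\sqrt L$. Thus $\E(x_j-x_j^\circ)^2\le CL2^{-L}\le Cm^{-2}$. The coordinates of $u-u^\circ$ are independent and centered, so \eqref{eq:rep} and Minkowski's inequality give
\begin{equation}\label{eq:enc}
\E\|\G^\dagger(u)-\G^\dagger(u^\circ)\|_{\V}^2\le\sup_{\|h\|\le1}\E\langle u-u^\circ,h\rangle^2\le Cm^{-2}.
\end{equation}
We also have $\|F\|^2\le1+\sum_j\lambda_j\le C$.

For a finite family $(c_y)$ in a finite-dimensional Hilbert space, define
\[
\Gamma\bigl((c_y)\bigr)=\min\Bigl\{\sum_\iota\|f_\iota\|:\ c_y=\sum_\iota\zeta_\iota(y)f_\iota\ \text{for all }y,\ \ |\zeta_\iota(y)|\le1\Bigr\}.
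\]
The sums are finite, and complex scalars and vectors are allowed. This is a norm, and it does not increase when members of the family are deleted or repeated. The variation norm enters through the following estimate.

\begin{lemma}[Factorization of the sections]\label{lem:gamma}
Let $\Gamma_t=\Gamma((c_{t,y})_y)$. Then $\sum_{t=1}^J\Gamma_t^2/N_t\le CL^4m^{-2}$.
\end{lemma}

\begin{proof}
All values $b+\langle u^\circ,h\rangle$ lie in $[-R_0,R_0]$ with $R_0=C\sqrt L$. On this interval, $s_+$ agrees with the $4R_0$-periodic function that equals $\min\{s,2R_0-s\}_+$ on $[-2R_0,2R_0]$. The second derivative of that function has total mass $4$ per period. Hence, for $|s|\le R_0$,
\[
s_+=\sum_{\nu\in\mathbb Z}a_\nu e^{\mathrm i\omega_\nu s},\qquad\omega_\nu=\frac{\pi\nu}{2R_0},\qquad|a_\nu\omega_\nu|\le\frac1{|\nu|},\quad|a_\nu|\le\frac{R_0}{\nu^2}\quad(\nu\ne0).
\]

Let digit $t$ belong to coordinate $j$, and consider one term $e^{\mathrm i\omega(b+\langle u^\circ,h\rangle)}E_n^{\V}v(b,h)$. Coordinates before $j$ contribute a unimodular function of $p$, and coordinates after $j$ a unimodular function of $y$. Neither affects $\Gamma$. The remaining scalar factor is $e^{\mathrm i\xi x_j^\circ}$, where $\xi=\omega h_j\sqrt{\lambda_j}$ and $h_j=\langle h,\phi_j\rangle$.

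Write the digits of coordinate $j$ as $(z',z_t,z'')$. For each possible value $\mathsf s$ of $z'$, let $I_{\mathsf s}$ be the smallest interval containing the corresponding values of $x_j^\circ$. These intervals are disjoint and have total length at most $C\sqrt L$. The half-difference of $e^{\mathrm i\xi x_j^\circ}$ in $z_t$ has the form
\[
\sum_{\mathsf s}\mathbf 1_{\{z'=\mathsf s\}}\,g_{\mathsf s}(z''),\qquad|g_{\mathsf s}|\le\min\{1,|\xi|\,|I_{\mathsf s}|\}.
\]
The sections of this term therefore have $\Gamma\le\min\{2^L,C|\xi|\sqrt L\}$. Use the second bound for $|\nu|\le K^3$ and the first for $|\nu|>K^3$. Summing over $\nu$ and integrating against $\mu$ gives
\[
\Gamma_t\le CL^{3/2}\,\frac{\mu_j}j+\frac CK,\qquad\mu_j:=\int|h_j|\dd\mu .
\]
Minkowski's inequality gives $\sum_j\mu_j^2\le1$. Since $N_t\ge m^2/j^2$ and each coordinate has $L$ digits, the claim follows.
\end{proof}

The next lemma, proved in Appendix~\ref{app:loo}, shows that a typical section is close to a combination of the others with small coefficients.

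\begin{lemma}[Leave-one-out approximation]\label{lem:loo}
For real vectors $c_0,\dots,c_N$ there are real numbers $\alpha_{is}$, $i\ne s$, such that
\[
\sum_{i=0}^N\Bigl\|c_i-\sum_{s\ne i}\alpha_{is}c_s\Bigr\|^2\le\Gamma\bigl((c_s)\bigr)^2,\qquad\sum_{i\ne s}\alpha_{is}^2\le1\quad\text{for every }s .
\]
\end{lemma}

We now track the error through the $J$ stages. Let $\Pi_t$ be the orthogonal projection on $H_J$ that applies $P_{U_t}$ in the first $t$ digits, and set $\delta_t=\|F-\Pi_tF\|^2$. Then $\delta_0=0$. Fix $t$, condition on the earlier stages, and write $U=U_{t-1}$, $N=N_t$ and $c_y=c_{t,y}$. Since $U_t=U\oplus z_tV_t\subset U\oplus z_tU$, orthogonality gives
\begin{equation}\label{eq:pyth}
\delta_t=\delta_{t-1}+\E_{y_0}\operatorname{dist}(P_Uc_{y_0},V_t)^2,\qquad\E_y\|c_y-P_Uc_y\|^2\le\delta_{t-1},
\end{equation}
where $y_0$ is uniform and independent of the algorithm. Let
\[
\vartheta(y)=\theta_t\bigl(\|c_y-P_Uc_y\|^2+\tau^2\bigr)+2^{-L}\|c_y\|^2 .
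\]
Given $y_0,\dots,y_N$, Proposition~\ref{prop:project} shows that the errors $\widehat c_s-P_Uc_{y_s}$ are martingale differences with second moments at most $\vartheta(y_s)$. Comparing $P_Uc_{y_0}$ with $\sum_s\alpha_s\widehat c_s\in V_t$ yields
\[
\E\bigl[\operatorname{dist}(P_Uc_{y_0},V_t)^2\mid y_0,\dots,y_N\bigr]
\le\inf_{\alpha\in\R^N}\Bigl\{\Bigl\|c_{y_0}-\sum_{s=1}^N\alpha_sc_{y_s}\Bigr\|^2+\sum_{s=1}^N\alpha_s^2\vartheta(y_s)\Bigr\}.
\]
Form the right side with each $y_i$ in turn in the role of $y_0$. The resulting $N+1$ variables have the same law. By Lemma~\ref{lem:loo}, their sum is at most $\Gamma_t^2+\sum_{s=0}^N\vartheta(y_s)$. Each therefore has mean at most $\Gamma_t^2/N+\E_y\vartheta(y)$. With \eqref{eq:pyth} and $\E_y\|c_y\|^2\le\|F\|^2$, we conclude that
\[
\E\delta_t\le(1+\theta_t)\E\delta_{t-1}+\frac{\Gamma_t^2}{N_t}+\theta_t\tau^2+\frac CK .
\]
By \eqref{eq:budget}, $\prod_t(1+\theta_t)\le e$ and $\tau^2\sum_t\theta_t\le\tau^2/Q\le m^{-2}$. Also $J/K\le m^{-2}$. Lemma~\ref{lem:gamma} now gives $\E\delta_J\le CL^4m^{-2}$, and a last application of Proposition~\ref{prop:project} gives
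\[
\E\|\widehat F-F\|^2\le\E\delta_J+\theta_1(\E\delta_J+\tau^2)+C/K\le CL^4m^{-2}.
\]
Together with \eqref{eq:enc}, this bounds $\E\|\widehat\G-P_n^{\V}\G^\dagger\|^2_{L^2_\rho(\V)}$ by $CL^4m^{-2}$. The maximality of $m$ in \eqref{eq:m} implies $m^{-2}\le CL^3\rate(K,\tau)$. Adding the orthogonal output-encoding term proves the theorem. \qed

\appendix

\section{Auxiliary Probabilistic Results}

\begin{lemma}[Hermite truncation]\label{lem:hermite}
Let $g$ be bounded and measurable. Then $y\mapsto\E g^{\le p}(Z+y)$ is the Taylor polynomial of degree $p$ at zero of $y\mapsto\E g(Z+y)$. Its modulus is at most $(1+|y|)^p\|g\|_2$.
\end{lemma}

\begin{proof}
The orthonormal Hermite polynomials satisfy $\E H_\alpha(Z+y)=y^\alpha/\sqrt{\alpha!}$, which gives the first claim. The second follows from the Cauchy--Schwarz inequality and $\sum_{|\alpha|\le p}y^{2\alpha}/\alpha!=\sum_{i\le p}|y|^{2i}/i!\le(1+|y|^2)^p$.
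\end{proof}

\begin{lemma}[Carbery--Wright inequality \cite{CW}]\label{lem:cw}
There is an absolute constant $C$ such that every nonzero polynomial $P$ of degree at most $p$ in a standard Gaussian vector satisfies $\mathbb P\{|P|\le\epsilon\|P\|_2\}\le Cp\,\epsilon^{1/p}$ for all $\epsilon>0$.
\end{lemma}

\begin{lemma}[Mecke equation {\cite[Theorem 4.1]{LP}}]\label{lem:mecke}
For a Poisson process $\mathcal P$ with finite intensity $\nu$ and a measurable $\Phi\ge0$,
\[
\E\sum_{a\in\mathcal P}\Phi(a,\mathcal P)=\int\E\,\Phi(a,\mathcal P+\delta_a)\dd\nu(a).
\]
\end{lemma}

\section{Proof of Proposition \ref{prop:embed}}\label{app:embed}

Let $N=kd$. Applying Fourier inversion to each copy of $\chi$ gives
\[
D^{1/2}\varphi_\w=\int f_{\omega_0}\dd\mathsf m(\omega_0),\qquad f_{\omega_0}(x)=e^{\mathrm i\langle\omega_0,x\rangle-|x|^2/(2d)},
\]
where $\mathsf m$ is a complex measure on $\R^N$ with $\int(1+|\omega_0|^2)\dd|\mathsf m|\le C\ell^{2k}\le d$. It suffices to represent $f_{\omega_0}$ as an integral of normalized neurons, with complex coefficients of total mass at most $Cd^{6+\kappa/2}(1+|\omega_0|^2)$. We then integrate against $\mathsf m$ and take real parts.

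Let $P$ be the density of $\omega\sim\mathcal N(\omega_0,I/d)$. In polar coordinates,
\[
f_{\omega_0}(x)=\int_{S^{N-1}}g_\theta(\langle\theta,x\rangle)\dd\theta,\qquad g_\theta(t)=\int_0^\infty e^{\mathrm irt}P(r\theta)r^{N-1}\dd r .
\]
Put $M_\theta(r)=P(r\theta)r^{N+1}$. Three integrations by parts, in which the boundary terms vanish, give
\[
(1+|t|^3)|g_\theta''(t)|\le I_\theta:=\int_0^\infty\bigl(|M_\theta|+|M_\theta'''|\bigr)\dd r .
\]
Directional derivatives of $P$ of order at most three are bounded by $Cd^3(1+|\omega-\omega_0|)^3P(\omega)$. By the Leibniz rule,
\[
\int_{S^{N-1}}I_\theta\dd\theta\le Cd^6\,\E\bigl[(|\omega|^2+|\omega|^{-1})(1+|\omega-\omega_0|)^3\bigr]\le Cd^6(1+|\omega_0|^2).
\]
The last step uses that the moments of $|\omega-\omega_0|$ are bounded independently of $d$, and that $\E|\omega|^{-2}\le d/(N-2)\le1$.

By the Riemann--Lebesgue lemma, $g_\theta$ and $g_\theta'$ vanish at $-\infty$. Hence $g_\theta(t)=\int(t-b)_+g_\theta''(b)\dd b$ for all $t$. The neuron $u\mapsto(\langle\theta,x\rangle-b)_+$ is a normalized neuron multiplied by a factor of at most $|b|+\max_{j\le N}\lambda_j^{-1/2}\le|b|+Cd^{\kappa/2}$. Since $(1+|b|)/(1+|b|^3)$ is integrable, the required bound follows. \qed

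\section{Proof of Proposition \ref{prop:project}}\label{app:project}

Given the current $g\in U$, each of the $B$ summands in \eqref{eq:update} has conditional mean $P_U(c-g)=P_Uc-g$. For $a\in\R^n$, we have $\sum_{e\in\mathcal E}\langle a,e(p)\rangle^2\le R\,\pi(p)|a|^2$. Since $p_i$ has density $\pi$, each summand has second moment at most $R(\|c-g\|^2+\tau^2)$. Thus every update is unbiased for $P_Uc$, and the mean square errors satisfy
\[
\mathsf e_{i+1}\le\frac RB\bigl(\mathsf e_i+\|c-P_Uc\|^2+\tau^2\bigr),\qquad\mathsf e_0\le\|c\|^2 .
\]
Since $R/B\le1/2$, iterating $L$ times proves the bound.

For the running time, store an orthonormal basis of $V_t$ by its coordinates in the basis of $U_{t-1}$. Setting $z_t=\pm1$ maps $U_t$ linearly into $U_{t-1}$, at a cost of $O((n+R)N_t)$. Composing these maps evaluates $g(p)$, and composing their adjoints gives all the numbers $\langle a,e(p)\rangle$. Both take $O((n+R)R)$ operations.

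The density $\pi$ is a mixture of the uniform density and the densities $|e_l|^2$. To sample in proportion to $|e|^2$ for $e\in U_t$, choose $z_t=\pm1$ with probability proportional to $\|e(\cdot,\pm1)\|^2$, and continue with $e(\cdot,z_t)\in U_{t-1}$. This has the same cost. All the orthonormalizations together cost $O((n+R)R^2)$. Since $R^2\le K$, the total is $O(nK^2)$. \qed

\section{Proof of Lemma \ref{lem:loo}}\label{app:loo}

We may assume $\Gamma>0$. Take a representation $c_s=\sum_\iota\zeta_\iota(s)f_\iota$ with nonzero $f_\iota$ and $\sum_\iota\|f_\iota\|=\Gamma$. Put $p_\iota=\|f_\iota\|/\Gamma$ and $a_s=(\sqrt{p_\iota}\,\zeta_\iota(s))_\iota$, and let $A$ be the operator with columns $f_\iota/\sqrt{p_\iota}$. Then $c_s=Aa_s$, $|a_s|\le1$ and $\|A\|_{\mathrm{HS}}=\Gamma$. Define
\[
M=\sum_{s=0}^Na_sa_s^*,\qquad r_i=(I+M-a_ia_i^*)^{-1}a_i,\qquad\alpha_{is}=a_s^*r_i .
\]
The definition of $r_i$ gives $a_i-\sum_{s\ne i}\alpha_{is}a_s=r_i$. It also gives $(I+M)r_i=(1+a_i^*r_i)a_i$ with $0\le a_i^*r_i\le1$. Therefore
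\[
\sum_ir_ir_i^*\preceq4(I+M)^{-1}M(I+M)^{-1}\preceq I .
\]
It follows that $\sum_i\|Ar_i\|^2\le\Gamma^2$ and $\sum_i|\alpha_{is}|^2\le|a_s|^2\le1$. Since the $c_s$ are real, replacing $\alpha_{is}$ by its real part preserves both inequalities. \qed

\end{document}
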